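\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\Least}{\mathsf{Least}}

\title{A Fast $(9/4+\eps)$-Approximation for Min Max Correlation Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a $(9/4+\eps)$-approximation for Min Max correlation clustering on complete graphs. For fixed $\eps$, its run-time is almost linear in the size of the positive graph. The best factor in the literature is $3$, even when any polynomial run-time is allowed. Our algorithm covers the vertices of high degree by overlapping candidate clusters and removes the overlaps with a bipartite matching. We show that the candidates can be chosen locally, at most four at a time, so that the matching is guaranteed to exist.
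\end{abstract}

\section{Introduction}

An instance of correlation clustering is a complete graph $G=(V,E)$ whose edges carry signs. A positive edge asks for its endpoints to be put in one cluster, and a negative edge asks for them to be separated. Given a partition of $V$, an edge whose request is not met is a \emph{disagreement}. The \emph{Min Max} objective, due to Puleo and Milenkovic \cite{PM16}, is the largest number of disagreements at any one vertex. We write $\OPT$ for its minimum over all partitions.

The first algorithms for this objective rounded a linear program \cite{PM16,CGS17,KMZ19}. Davies, Moseley, and Newman \cite{DMN23} showed that solving the program is unnecessary: they gave a combinatorial $40$-approximation with run-time $O(n^\omega)$, where $n=|V|$ and $\omega$ is the exponent of matrix multiplication. Heidrich, Irmai, and Andres \cite{HIA24} lowered the factor to $4$. Cao, Roche, and Su \cite{CRS25} then obtained $3$ in polynomial time and $3+\eps$ in nearly linear time.

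The last two results rest on a uniqueness property. All optimal clusterings induce the same partition on the vertices of positive degree above $3\cdot\OPT$, and this partition can be found by comparing neighborhoods. Every other vertex can afford to be a singleton. Below this degree uniqueness fails, and a cluster that looks correct locally may belong to no optimal solution. Can a fast algorithm get below $3$ without deciding which clusters are correct?

\subsection{Our contributions}

We answer this question positively. The input is given as lists of positive neighbors. Let $m$ be the number of positive edges, counting a self-loop at each vertex. The notation $O_\eps$ hides a factor $2^{\mathrm{poly}(1/\eps)}$.

\begin{theorem}\label{thm:main}
Fix $0<\eps<1$. There is a randomized algorithm for Min Max correlation clustering on complete graphs that runs in time $O_\eps(m\log^2 n)+n^{1+o(1)}$ and, with probability $1-O(1/n)$, returns a $(9/4+\eps)$-approximation.
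\end{theorem}

The term $n^{1+o(1)}$ pays for $O(\log n)$ maximum flows in networks with $O(n)$ arcs. These can also be computed by augmenting paths.

\begin{corollary}\label{cor:comb}
A combinatorial algorithm achieves the guarantee of Theorem \ref{thm:main} in time $O_\eps(m\log^2n+n^{3/2}\log n)$, which is always $O_\eps(n^2\log^2n)$.
\end{corollary}

Our main structural tool is an inequality for trees of similar vertices that lie in different clusters (Lemma \ref{lem:tree}). It limits how far an ambiguity can spread. The constants in our run-time are very large, whereas the run-time in \cite{CRS25} is polynomial in $1/\eps$, and we make no claim about practical performance.

\subsection{Related work}

Bansal, Blum, and Chawla \cite{BBC04} introduced correlation clustering with the objective of minimizing the total number of disagreements. The Min Max version is \textsf{NP}-hard on complete graphs \cite{PM16}. LP rounding gave the factors $48$ \cite{PM16}, $7$ \cite{CGS17}, and $5$ \cite{KMZ19}. Recent work of Rao et al.\ \cite{RSDON26} treats randomly subsampled instances; it records $3$ as the best factor for complete graphs and $4/3$ as the known hardness bound.

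The closest works to ours are \cite{HIA24,CRS25}. From them we take the plan of guessing $\OPT$ and allowing vertices of low degree to be singletons. The exact recovery of clusters with a vertex of degree above $4\cdot\OPT$ (Fact \ref{fact:large}) is from \cite{HIA24}. That two vertices in one cluster have similar neighborhoods is used in \cite{DMN23,HIA24,CRS25}, and similarity is estimated by sampling in \cite{DMN23} and by random projection in \cite{CRS25}.

Covering by overlapping sets and then making them disjoint is a familiar strategy for objectives that bound the cost of each \emph{cluster} \cite{BFK14,AKS19,KMZ19}. There the overlaps are removed by uncrossing. Here we must control every vertex, and we use Hall's theorem. Our search for candidate clusters uses the standard potential argument for the perceptron \cite{Nov62}. It guesses the answers to a bounded number of questions about the optimum, as in core-set algorithms for clustering \cite{BHI02}.

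\section{Notation and Preliminaries}\label{sec:prelim}

Let $N_v$ be the positive neighborhood of $v$, including $v$, and let $d_v=|N_v|$. If $v$ is placed in the cluster $S$, it has $|N_v\sd S|$ disagreements. We often use the identity
\begin{equation}\label{eq:id}
|X\sd Y|=|X|+|Y|-2|X\cap Y|,
\end{equation}
and we write $X+x$ for $X\cup\{x\}$.

Until Section \ref{sec:complete}, we are given an integer $\phi\ge\max(1,\OPT)$, and we fix an optimal clustering for the analysis. Let $\gamma=\eps/100$, and let $\phi_0\ge1/\gamma$ be a sufficiently large polynomial in $1/\gamma$. Set
\[
\psi=\begin{cases}\phi&\text{if }\phi<\phi_0,\\ \lfloor(1+20\gamma)\phi\rfloor&\text{otherwise,}\end{cases}
\qquad\qquad \lambda=\lfloor\psi/4\rfloor+1 .
\]
Thus $\psi+1\le4\lambda\le\psi+4$. We aim for a clustering of cost at most
\[
2\psi+\lambda-1\le 9\psi/4\le(9/4+\eps)\phi .
\]
The next two facts describe the preprocessing. Their proofs are in Appendix \ref{app:pre}.

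\begin{fact}\label{fact:large}
All optimal clusters containing a vertex with $d_v>4\phi$ can be found in time $O(m)$.
\end{fact}

We output these clusters and let $V_0$ be the set of remaining vertices. Neighborhoods and degrees still refer to the original graph. A vertex $v\in V_0$ is \emph{high} if $d_v\ge2\psi+\lambda+1$, and $H$ is the set of high vertices. A vertex of $V_0\setminus H$ meets our target as a singleton.

\begin{fact}\label{fact:gamma}
Let $\psi'=\phi$ if $\phi<\phi_0$, and $\psi'=(1+10\gamma)\phi$ otherwise. With probability at least $1-n^{-3}$, in time $O_\eps(m\log n)$ we can construct a graph $\Gamma$ on $H$ such that, for distinct $u,v\in H$:
\begin{enumerate}
\item[(a)] If $uv$ is an edge, then $|N_u\cap N_v\cap V_0|\ge(d_u+d_v)/2-\psi$.
\item[(b)] If some $K\subseteq V_0$ has $|N_u\sd K|\le\psi'$ and $|N_v\sd K|\le\psi'$, then $uv$ is an edge.
\end{enumerate}
\end{fact}

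From now on, the words \emph{adjacent} and \emph{connected} refer to $\Gamma$.

\paragraph{Good sets.}
Our searches will slightly overshoot the sizes of optimal clusters. To absorb this error, in the analysis we add $\psi-\phi$ private dummy elements to each optimal cluster that meets $H$. Dummies are not vertices and lie in no neighborhood. We call the padded sets \emph{reference clusters}, and write $C(u)$ for the one containing $u\in H$. Sets computed by the algorithm never contain dummies.

\begin{definition}
A set $K$ of vertices of $V_0$ and dummies is \emph{good} if $|N_v\sd K|\le\psi$ for every vertex $v\in K$, and $K\cap H$ is a nonempty clique of $\Gamma$. Its \emph{demand} is
\[
\eta(K)=|K|-\psi-\lambda+1 .
\]
It is \emph{light} if $\eta(K)\le2\lambda$.
\end{definition}

Reference clusters are good by Fact \ref{fact:gamma}(b). Every good set has size at most $4\phi+\psi=O(\phi)$. The demand is the number of elements that a good set must keep.

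\begin{fact}\label{fact:demand}
If $K\subseteq V_0$ is good, $S\subseteq K$, and $|S|\ge\eta(K)$, then every $v\in S$ satisfies
\[
|N_v\sd S|\le|N_v\sd K|+|K\setminus S|\le2\psi+\lambda-1 .
\]
\end{fact}

\section{Technical Overview}

By Fact \ref{fact:demand}, it is enough to cover $H$ by good sets whose demands can be met simultaneously by disjoint subsets. We build the cover in rounds. Let $U\subseteq H$ be the set of vertices not yet covered. For $u\in U$, let $\Gamma[u]$ consist of $u$ and the vertices of $U$ adjacent to it.

\begin{definition}
A family $\F$ of good subsets of $V_0$ \emph{encloses} $u\in U$ if $\Gamma[u]\subseteq\bigcup\F$. Its \emph{territory} $T(\F)$ is the union of the clusters $C(u)$ over all enclosed $u$. A nonempty family $\F$ is \emph{safe} if
\begin{equation}\label{eq:hall}
\Big|T(\F)\cap\bigcup\F'\Big|\ \ge\ \sum_{K\in\F'}\eta(K)\qquad\text{for every }\F'\subseteq\F .
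\end{equation}
\end{definition}

If $u$ is enclosed, then no high vertex of $C(u)$ is left for later rounds. Different rounds therefore have disjoint territories, and their conditions (\ref{eq:hall}) add up to Hall's condition for the whole cover. The algorithm does not know the territories. The heart of the paper is that it can ensure safety nevertheless.

\begin{lemma}\label{lem:main}
If $U\ne\emptyset$, then with probability $1-O(n^{-4})$ we can find a safe family of at most four sets in time $O_\eps(\phi^2\log n)$.
\end{lemma}

\begin{algorithm}\label{alg:main}
\textbf{Input:} $G$ and $\phi$. \textbf{Output:} A clustering.
\begin{enumerate}
\item Output the clusters of Fact \ref{fact:large}, construct $\Gamma$, and set $U=H$.
\item While $U\neq\emptyset$, find a safe family $\F$, add its sets to the cover, and set $U=U\setminus\bigcup\F$.
\item By a maximum flow, find pairwise disjoint sets $S_K\subseteq K$ with $|S_K|=\eta(K)$, one for each member $K$ of the cover.
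\item Add each covered vertex $v$ that is still unassigned to one $S_K$ with $v\in K$. Output the sets $S_K$, and make the rest of $V_0$ singletons.
\end{enumerate}
\end{algorithm}

The proof of Lemma \ref{lem:main} has three steps.
\begin{enumerate}
\item We bound the total demand of disjoint good sets that are joined by a tree in $\Gamma$ (Section \ref{sec:props}). There are at most four such sets, and if there are four, all are light. So a family grown along the edges of $\Gamma$ soon stops growing.
\item Such a family is unsafe only if one of its sets is much larger than a reference cluster that it meets. We then replace this set by a smaller one, which may overlap the others, and show that a bounded number of repairs suffices (Section \ref{sec:safe}).
\item We find the required sets by a randomized search among $O(\phi)$ vertices (Section \ref{sec:search}).
\end{enumerate}

\section{Properties of Good Sets}\label{sec:props}

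\subsection{Bounding intersections}

\begin{proposition}\label{prop:inside}
If $K$ is good and $x\in K$ is high, then
\[
|N_x\cap K|\ge\psi+\lambda+\eta(K)/2\qquad\text{and}\qquad|K\setminus N_x|\le\eta(K)/2-1 .
\]
In particular, every good set has demand at least $2$.
\end{proposition}

\begin{proof}
By (\ref{eq:id}), $2|N_x\cap K|\ge d_x+|K|-\psi\ge2\psi+2\lambda+\eta(K)$. Subtracting the resulting bound from $|K|=\eta(K)+\psi+\lambda-1$ gives the second inequality.
\end{proof}

\begin{proposition}\label{prop:piece}
If good sets $K$ and $K'$ share a vertex, then
\[
|K\cap K'|\ \ge\ \frac{\eta(K)+\eta(K')}2+\lambda-1\ \ge\ \frac{\eta(K)}2+\lambda .
\]
\end{proposition}

\begin{proof}
Both sets are within distance $\psi$ of the neighborhood of the shared vertex, so $|K\sd K'|\le2\psi$. Apply (\ref{eq:id}), and then $\eta(K')\ge2$.
\end{proof}

\begin{proposition}\label{prop:star}
Let $A$ and $Q$ be good sets containing a high vertex $x$. Let $D$ be a good set that is disjoint from $A$ and shares a vertex with $Q$. Then
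\[
|(A\cup Q)\cap C(x)|\ \ge\ 2\lambda+\frac{\eta(A)+\eta(D)}2 .
\]
\end{proposition}

\begin{proof}
By the last two propositions, $|N_x\cap A|\ge\psi+\lambda+\eta(A)/2$ and
\[
|N_x\cap Q\cap D|\ge|Q\cap D|-|Q\setminus N_x|\ge\lambda+\eta(D)/2 .
\]
These two subsets of $N_x$ are disjoint, and at most $\psi$ elements of $N_x$ lie outside $C(x)$.
\end{proof}

\subsection{A tree inequality}

\begin{lemma}\label{lem:tree}
Let $K_1,\dots,K_k$ be pairwise disjoint good sets, where $k\ge2$. Let $u_i\in K_i$ be high vertices that induce a connected subgraph of $\Gamma$, and let $\xi=|\bigcup_iN_{u_i}\setminus\bigcup_iK_i|$. Then
\[
\sum_{i=1}^k\eta(K_i)+2\xi\ \le\ 2\psi+2-(2k-2)\lambda\ \le\ (10-2k)\lambda .
\]
In particular, $k\le4$.
\end{lemma}

\begin{proof}
Take a spanning tree on the $u_i$, with edge set $J$ and degrees $\delta_i\ge1$. Suppose a vertex $w$ lies in exactly $a\ge1$ of the sets $N_{u_i}$. The corresponding $u_i$ induce a forest in the tree, so $w\in N_{u_i}\cap N_{u_j}$ for at most $a-1$ edges $ij\in J$. Since the $K_i$ are disjoint, $w\in N_{u_i}\setminus K_i$ for at least $a-1$ indices $i$, and for $a$ indices if $w$ lies in no $K_i$. Summing over $w$,
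\[
\sum_{ij\in J}|N_{u_i}\cap N_{u_j}|+\xi\ \le\ \sum_i|N_{u_i}\setminus K_i| .
\]
By Fact \ref{fact:gamma}(a), twice the sum on the left is at least $\sum_i\delta_id_{u_i}-2(k-1)\psi$. By (\ref{eq:id}),
\[
2|N_{u_i}\setminus K_i|\le d_{u_i}-|K_i|+\psi=d_{u_i}-\eta(K_i)-(\lambda-1).
\]
As $\sum_i(\delta_i-1)=k-2$ and every $u_i$ is high, we obtain
\begin{align*}
\sum_i\eta(K_i)+2\xi&\le2(k-1)\psi-k(\lambda-1)-\sum_i(\delta_i-1)d_{u_i}\\
&\le2(k-1)\psi-k(\lambda-1)-(k-2)(2\psi+\lambda+1)\\
&=2\psi+2-(2k-2)\lambda .
\end{align*}
The remaining assertions follow because $\psi+1\le4\lambda$ and demands are positive.
\end{proof}

\subsection{Sets that lack territory}

Call $K\in\F$ \emph{short in $\F$} if $|K\cap T(\F)|<\eta(K)$. A short set tells us a lot about the reference clusters.

\begin{lemma}\label{lem:short}
Suppose $K$ is short in $\F$ and contains an enclosed vertex $u$. Then:
\begin{enumerate}
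\item[(a)] $\eta(C(u))\le\eta(K)-2\lambda$. In particular, $K$ is not light.
\item[(b)] Every enclosed vertex of $K$ lies in $C(u)$.
\item[(c)] If $x\notin C(u)$ is enclosed and adjacent to $u$, then $\eta(C(u))+\eta(C(x))\le\eta(K)-4\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|K\cap C(u)|\le\eta(K)-1$, so Proposition \ref{prop:piece} gives (a). If (b) failed, two disjoint reference clusters in $T(\F)$ would each contain more than $\eta(K)/2$ elements of $K$, by the same proposition. Then $K$ would not be short.

For (c), note that $|K\setminus T(\F)|\ge|K|-\eta(K)+1=\psi+\lambda$. By Proposition \ref{prop:inside},
\[
|N_u\setminus(C(u)\cup C(x))|\ \ge\ |K\setminus T(\F)|-|K\setminus N_u|\ \ge\ \psi+\lambda+1-\eta(K)/2 .
\]
This is a lower bound on $\xi$ in Lemma \ref{lem:tree} applied to $C(u)$ and $C(x)$. Hence
\[
\eta(C(u))+\eta(C(x))\le2\psi+2-2\lambda-2\xi\le\eta(K)-4\lambda .\qedhere
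\]
\end{proof}

\section{Constructing Safe Families}\label{sec:safe}

This section proves Lemma \ref{lem:main}. A \emph{connected transversal} of disjoint sets $K_1,\dots,K_k$ is a choice of vertices $u_i\in K_i\cap U$ that induce a connected subgraph of $\Gamma$. A vertex is \emph{linking} if it belongs to some connected transversal.

\begin{definition}
A \emph{frame of order $k$} is a tuple $(K_1,\dots,K_k)$ of pairwise disjoint good subsets of $V_0$ that has a connected transversal and, if $k\ge2$, encloses all its linking vertices. It is \emph{rooted at $x$} if $x\in K_1$ and $x$ is enclosed.
\end{definition}

By Lemma \ref{lem:tree}, frames of order $2$, $3$, and $4$ have total demand at most $6\lambda$, $4\lambda$, and $2\lambda$, respectively, and no frame has larger order. Since its sets are disjoint, a frame with no short set is safe. In a frame of order at least $2$ every set contains an enclosed vertex. By Lemma \ref{lem:short}(a), such a frame is safe if all its sets are light. In particular, every frame of order $4$ is safe.

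We use three searches, which are implemented in Section \ref{sec:search}.

\begin{lemma}\label{lem:search}
Each search below takes time $O_\eps(\phi^2\log n)$ and returns a list of $O_\eps(\log n)$ objects of the stated kind. Its guarantee holds with probability at least $1-n^{-4}$.
\begin{enumerate}
\item[(S1)] Given $x\in U$, list frames that have order at least $3$ or are rooted at $x$. Some listed frame has order at least $3$ or satisfies $\eta(K_1)\le\eta(C(x))$.
\item[(S2)] Given adjacent $x,u\in U$, list frames of order at least $2$. If $C(x)\neq C(u)$, some listed frame has order at least $3$ or has total demand at most $\eta(C(x))+\eta(C(u))$.
\item[(S3)] Given $\emptyset\ne X\subseteq U$ and $Y\subseteq V_0$, both of size $O(\phi)$, list good subsets of $V_0$ that contain $X$. If $X$ lies in one reference cluster $C$, some listed set $K$ has $\eta(K)\le\eta(C)$ and $|K\cap Y|\le|C\cap Y|+\psi/2$.
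\end{enumerate}
\end{lemma}

We make $O(1)$ searches, and assume in this section that their guarantees hold. Let $\Least(X)$ be a set of least demand listed by (S3) on input $X$ and $Y=\emptyset$. If the list is empty, we regard this demand as infinite. Thus
\begin{equation}\label{eq:least}
X\subseteq C(x)\quad\Longrightarrow\quad\eta(\Least(X))\le\eta(C(x)).
\end{equation}

\subsection{Frames of order three}

\begin{lemma}\label{lem:three}
Given a frame of order at least $3$, we can find a safe family.
\end{lemma}

\begin{proof}
We may assume that the frame is $(K_1,K_2,K_3)$. Fix a connected transversal $(u_1,u_2,u_3)$. Let $X_i$ consist of the linking vertices of $K_i$, together with those $u_j$ that are adjacent to $u_i$.

Suppose $K_i$ is short. Since $\eta(K_i)\le4\lambda$, parts (b) and (c) of Lemma \ref{lem:short} give $X_i\subseteq C(u_i)$. Part (a) and (\ref{eq:least}) then give
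\begin{equation}\label{eq:test}
\eta(\Least(X_i))\le\eta(K_i)-2\lambda .
\end{equation}
So if (\ref{eq:test}) fails for every $i$, the frame is safe and we return it.

Otherwise, say (\ref{eq:test}) holds for $i=1$, and put $P=\Least(X_1)$. Then
\begin{equation}\label{eq:total}
\eta(P)+\eta(K_2)+\eta(K_3)\le2\lambda .
\end{equation}
The vertices $u_2$ and $u_3$ are adjacent. Indeed, if both are adjacent to $u_1$, they both lie in the good set $P$; if only one is, the transversal needs the edge $u_2u_3$ to be connected. Relabel so that $x=u_2$ is adjacent to $u_1$. Then $x\in P$. Let $L=\Gamma[x]\cap K_3$, which contains $u_3$.

\begin{claim}\label{cl:first}
If $\F_1=\{P,K_2,K_3\}$ is not safe, then $L+x\subseteq C(x)$, $\eta(C(x))\le\eta(K_3)$, and $|P\cap C(x)|<2\lambda$.
\end{claim}

\begin{claim}\label{cl:second}
Let $Q\subseteq V_0$ be a good set with $L+x\subseteq Q$, $\eta(Q)\le\eta(K_3)$, and $|P\cap Q|\le2\lambda+\psi/2$. Then $\F_2=\{P,K_2,Q\}$ is safe.
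\end{claim}

Run (S3) with $X=L+x$ and $Y=P$. If it lists a set $Q$ as in Claim \ref{cl:second}, return $\F_2$. If it does not, the conclusion of Claim \ref{cl:first} is false, so $\F_1$ is safe and we return it.
\end{proof}

\begin{proof}[Proof of Claim \ref{cl:first}]
For $t\in L$, the transversal $(u_1,x,t)$ is connected, so the frame encloses $x$ and $t$. If $s\in K_1\cap U$ is adjacent to $x$ or $t$, then $(s,x,t)$ is connected too, so $s\in X_1\subseteq P$. Hence $\F_1$ encloses all of $L+x$.

Each set of $\F_1$ is light and contains an enclosed vertex, so none is short. By (\ref{eq:total}), any larger subfamily satisfies (\ref{eq:hall}) once its union has $2\lambda$ elements in the territory. This holds if it includes the disjoint sets $K_2$ and $K_3$, by Proposition \ref{prop:piece}. It holds for $\{K_2,P\}$ by Proposition \ref{prop:star} with $D=K_1$, as $u_1\in P\cap K_1$. So if $\F_1$ is not safe, then
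\[
|(P\cup K_3)\cap T(\F_1)|\le\eta(P)+\eta(K_3)-1<2\lambda .
\]
In particular, $|P\cap C(x)|<2\lambda$. If some $t\in L$ were outside $C(x)$, then $P\cap C(x)$ and $K_3\cap C(t)$ would be disjoint and each of size at least $\lambda$, contradicting this inequality. Finally,
\[
\frac{\eta(P)+\eta(C(x))}2+\lambda-1\le|P\cap C(x)|\le\eta(P)+\eta(K_3)-1,
\]
so $\eta(C(x))\le\eta(P)+2\eta(K_3)-2\lambda\le\eta(K_3)$ by (\ref{eq:total}).
\end{proof}

\begin{proof}[Proof of Claim \ref{cl:second}]
We saw that $\Gamma[x]\subseteq P\cup K_2\cup L$, so $\F_2$ encloses $x$. Its three sets contain $x$ and have total demand at most $2\lambda$, so none is short. It suffices to show that the union of any two has at least $2\lambda$ elements in $C(x)$. For $\{K_2,P\}$ and $\{K_2,Q\}$, use Proposition \ref{prop:star} with $D=K_1$ and $D=K_3$, respectively. For the last pair, Proposition \ref{prop:inside} gives
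\begin{align*}
|(P\cup Q)\cap C(x)|&\ge|N_x\cap P|+|N_x\cap Q|-|P\cap Q|-|N_x\setminus C(x)|\\
&\ge2(\psi+\lambda+1)-(2\lambda+\psi/2)-\psi=\psi/2+2\ge2\lambda .\qedhere
\end{align*}
\end{proof}

\subsection{Frames of order two}

\begin{proposition}\label{prop:replace}
Let $(A,K)$ be a frame rooted at $x$, with $\eta(A)\le\eta(C(x))$ and $L=\Gamma[x]\cap K\ne\emptyset$. Let $Q\subseteq V_0$ be a good set with $L+x\subseteq Q$ and $\eta(Q)\le\eta(K)-2\lambda$. Then $\{A,Q\}$ is safe unless $Q$ is short in it. In particular, it is safe if $\eta(Q)<\eta(A)+2\lambda$.
\end{proposition}

\begin{proof}
The family encloses $x$, and both its sets contain $x$. By Lemma \ref{lem:short}(a), a short set has demand at least $\eta(C(x))+2\lambda\ge\eta(A)+2\lambda$. It remains to check (\ref{eq:hall}) for the pair. Its total demand is $\sigma=\eta(A)+\eta(Q)\le\eta(A)+\eta(K)-2\lambda\le4\lambda$. Proposition \ref{prop:star} with $D=K$ gives $|(A\cup Q)\cap C(x)|\ge3\lambda+\sigma/2\ge\sigma$.
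\end{proof}

The next lemma finds a safe family unless it meets a very unbalanced frame.

\begin{lemma}\label{lem:two}
Given $x\in U$, we can find either a safe family, or a frame $(A,K)$ rooted at $x$ and a vertex $u\in L=\Gamma[x]\cap K$ such that:
\begin{enumerate}
\item[(i)] $\eta(A)\le\eta(C(x))$, $\eta(A)\le\lambda$, and $\eta(K)\ge\eta(A)+4\lambda$.
\item[(ii)] If $K$ is short in $\{A,K\}$, then $C(u)=C(x)$.
\item[(iii)] If $L\subseteq C(x)$, then $\eta(C(x))>2\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
If any search lists a frame of order at least $3$, we finish by Lemma \ref{lem:three}, so assume that none does. Run (S1), and take a listed frame whose first set $A$ has least demand. Then $\eta(A)\le\eta(C(x))$. By Lemma \ref{lem:short}(a), $A$ is not short in any family enclosing $x$. If $\Gamma[x]\subseteq A$, return the safe family $\{A\}$. Otherwise the frame is $(A,K)$, and $L=\Gamma[x]\cap K$ is nonempty. All vertices of $L$ are linking, and hence enclosed. Choose $u\in L$.

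Run (S2) on $x,u$. If it lists a frame of total demand at most $2\lambda$, return this safe frame. Otherwise, either $C(x)=C(u)$ or $\eta(C(x))+\eta(C(u))>2\lambda$. Since $\eta(K)\le6\lambda$, Lemma \ref{lem:short}(c) now gives (ii).

Let $Q=\Least(L+x)$. If $K$ is short in the frame, then (ii) and Lemma \ref{lem:short} give $L+x\subseteq C(u)$ and $\eta(C(u))\le\eta(K)-2\lambda$, so $\eta(Q)\le\eta(K)-2\lambda$. Thus, if $\eta(Q)>\eta(K)-2\lambda$, the frame is safe and we return it. If instead $\eta(Q)\le\eta(K)-2\lambda$ and $\eta(Q)<\eta(A)+2\lambda$, return $\{A,Q\}$, which is safe by Proposition \ref{prop:replace}. In the remaining case,
\[
\eta(A)+2\lambda\le\eta(Q)\le\eta(K)-2\lambda .
\]
Together with $\eta(A)+\eta(K)\le6\lambda$ this gives (i), and together with (\ref{eq:least}) it gives (iii).
\end{proof}

We handle an unbalanced frame by starting again from its large side.

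\begin{proof}[Proof of Lemma \ref{lem:main}]
Apply Lemma \ref{lem:two} to any $x\in U$. We may assume that it returns $(A,K)$ and $u\in L$. We distinguish two cases.

\medskip\noindent\textbf{Case 1.} \emph{The frame $(A,K)$ encloses every vertex of $K\cap U$.}

Let $X=(K\cap U)+x$ and $Q=\Least(X)$. If $K$ is short in the frame, then (ii) and Lemma \ref{lem:short} give $X\subseteq C(u)$ and $\eta(Q)\le\eta(C(u))\le\eta(K)-2\lambda$. So if $\eta(Q)>\eta(K)-2\lambda$, the frame is safe and we return it.

Otherwise we return $\{A,Q\}$. This family encloses all of $X$, because $K\cap U\subseteq Q$. If $Q$ were short in it, Lemma \ref{lem:short} would give $X\subseteq C(x)$ and $\eta(C(x))<\eta(Q)$, contrary to (\ref{eq:least}). So the family is safe by Proposition \ref{prop:replace}.

\medskip\noindent\textbf{Case 2.} \emph{Some $v\in K\cap U$ is adjacent to a vertex $s\in U\setminus(A\cup K)$.}

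Apply Lemma \ref{lem:two} to $u$. We may assume that it returns a frame $(B,D)$ rooted at $u$, with $\eta(B)\le\lambda$. We show that $\{A,B\}$ is safe.

First suppose $K\cap U\subseteq B$. Then $\{A,B\}$ encloses all of $L+x$. The sets $A\ni x$ and $B\ni u$ are light, so neither is short, and their total demand is at most $2\lambda$. If some $t\in L$ lies outside $C(x)$, then $A\cap C(x)$ and $B\cap C(t)$ are disjoint subsets of the territory, each of size at least $\lambda$. If $L\subseteq C(x)$, then (iii) and Proposition \ref{prop:piece} give $|A\cap C(x)|\ge\eta(C(x))/2+\lambda>2\lambda$. Either way, (\ref{eq:hall}) holds.

Now suppose $K\cap U\not\subseteq B$. The clique $K\cap U$ lies in $\Gamma[u]\subseteq B\cup D$ and meets both $B$ and $D$. So all its vertices are linking for $(B,D)$. In particular, $(B,D)$ encloses $v$, and hence $s\in B\cup D$. On the other hand, $s\notin\Gamma[t]$ for every $t\in L+x$, because $(A,K)$ encloses these vertices. Thus no good set contains both $s$ and a vertex of $L+x$. Since $u\in B\cap L$, it follows that $s\in D$, and then that $D$ is disjoint from $L+x$. But $L+x\subseteq\Gamma[u]\subseteq B\cup D$, so $L+x\subseteq B$. By (i),
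\[
\eta(B)\le\lambda<\eta(A)+2\lambda\le\eta(K)-2\lambda ,
\]
and Proposition \ref{prop:replace} shows that $\{A,B\}$ is safe.

\medskip
In all, we made $O(1)$ searches. The remaining work is to scan their lists and to find linking and enclosed vertices. The latter takes time $O(\phi^2)$, as explained at the start of the next section.
\end{proof}

\section{Fast Searches via Sampling}\label{sec:search}

For a high vertex $r$, define
\[
W(r)=\{v\in V_0:\ |N_v\cap N_r\cap V_0|\ge\phi/4\}.
\]
Degrees in $V_0$ are at most $4\phi$, so these intersection sizes sum to at most $16\phi^2$. Thus $|W(r)|\le64\phi$, and $W(r)$ can be computed in time $O(\phi^2)$. It contains the unpadded optimal cluster $C$ of $r$, since for $v\in C$,
\[
|N_v\cap N_r\cap C|\ge|N_r\cap C|-|C\setminus N_v|\ge d_r-2\phi>\phi/4 .
\]
By Fact \ref{fact:gamma}(a), it also contains every vertex adjacent to $r$. So $\Gamma$ has maximum degree $O(\phi)$.

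Fix the vertex $x$ given to (S1) or (S2). A \emph{defect} of disjoint sets $K_1,\dots,K_k$ is a connected transversal $(t_1,\dots,t_k)$, together with a vertex $s\in U\setminus\bigcup_iK_i$ adjacent to some $t_i$. When $k=1$ we require $t_1=x$. Disjoint good subsets of $V_0$ that have a connected transversal and no defect form a frame.

For $k\le4$ sets of size $O(\phi)$, we can find all linking vertices, and a defect if there is one, in time $O(\phi^2)$. To do so, try each rooted tree on $\{1,\dots,k\}$. Working up from the leaves, keep a vertex of $K_i\cap U$ if, for each child $j$ of $i$, it is adjacent to a kept vertex of $K_j$. The linking vertices are those kept at the root for some tree. Goodness and enclosure can be checked directly in time $O(\phi^2)$. Our searches check every object before listing it, so we need only prove that the promised object is generated.

\subsection{Small guesses}

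\begin{proof}[Proof of Lemma \ref{lem:search} when $\phi<\phi_0$]
Here there is no padding. For (S3), try all subsets of $W(r)$ for one $r\in X$. For (S1) and (S2), a suitable frame of reference clusters exists. Start from $(C(x))$ or $(C(x),C(u))$, and while there is a defect with outside vertex $s$, append $C(s)$. The tuple always has a connected transversal, so by Lemma \ref{lem:tree} the process ends with at most four clusters. If it ends with at most two, the frame is rooted at $x$.

Each of these clusters is joined to an earlier one by an edge of $\Gamma$. They therefore lie in the union of the sets $W(r)$ over all $r$ within constant distance of $x$ in $\Gamma$. This union has size $\mathrm{poly}(\phi_0)$, and we try all tuples of at most four of its subsets.
\end{proof}

\subsection{Large guesses}

Let $\phi\ge\phi_0$. We describe one trial. It maintains vertices $r_1,\dots,r_k\in U$ that induce a connected subgraph of $\Gamma$. Initially these are $x$ for (S1), $x,u$ for (S2), and one vertex of $X$ for (S3). For (S1) and (S2) we set $X=Y=\emptyset$. The trial is abandoned if $k$ exceeds $4$.

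Let $W=\bigcup_iW(r_i)$, so that $|W|\le256\phi$. The trial also maintains a vector $z$, initially zero, in
\[
\mathcal D=\Big\{z\in\mathbb R_{\ge0}^{k\times W}:\ \sum_iz_i(w)\le1\text{ for all }w\in W\Big\}.
\]
Write $z_i(S)=\sum_{w\in S\cap W}z_i(w)$, and define
\[
c_i(v)=d_v+z_i(W)-2z_i(N_v),\qquad M_i=\{v\in W:\ c_i(v)\le(1+3\gamma)\phi\},\qquad H_i=M_i\cap H .
\]
To \emph{update along $S$}, choose a random index $i$ and a random sign, add $\pm\gamma/256$ to $z_i(w)$ for all $w\in S\cap W$, and take the Euclidean projection onto $\mathcal D$. The projection acts separately on each $w$.

Each step makes one of the following moves. The move, and each choice within it, is uniformly random. A move that does not apply does nothing.
\begin{enumerate}
\item Update along one of the sets $W$, $Y$, $W\setminus M_j$, $H_j$, where $1\le j\le k$.
\item Update along $N_v$ for a vertex $v\in W$.
\item Take the first vertex $v$ that lies in two of the $H_i$, or lies in $X\setminus H_1$, or equals some $r_i\notin H_i$. Update along $N_v$.
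\item (Only for (S1) and (S2).) If the $H_i$ are disjoint, find a defect $(t_1,\dots,t_k),s$ of $H_1,\dots,H_k$. Either update along $N_v$ for one of its $k+1$ vertices, or \emph{extend}: restart from the vertices $t_1,\dots,t_k,s$ with $z=0$.
\item Let each $w\in W\setminus H$ independently select at most one index, selecting $i$ with probability $z_i(w)$. Output the sets $K_i=H_i\cup\{w\in M_i\setminus H: w\text{ selected }i\}$ and stop.
\end{enumerate}
A trial is limited to $2^{20}/\gamma^2$ steps, and each step takes time $O(\phi^2)$.

\begin{proof}[Proof of Lemma \ref{lem:search} when $\phi\ge\phi_0$]
Assume the hypothesis in the guarantee of the search. We follow a trial in which the $r_i$ always lie in distinct optimal clusters, as they do initially. Then $k\le4$ by Lemma \ref{lem:tree}. Let $C_i\subseteq W$ be the unpadded cluster of $r_i$, and let $z^*\in\mathcal D$ consist of the indicator vectors of the $C_i$. Note that $X\subseteq C_1$.

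Call a set $S$ \emph{biased} if $\big|z_i(S)-|C_i\cap S|\big|>\gamma\phi$ for some $i$. An update along a biased set is \emph{useful} if it picks such an $i$ and the sign of $|C_i\cap S|-z_i(S)$. Projection does not increase the distance to $z^*$, so a useful update lowers $\|z-z^*\|_2^2$ by at least
\[
2\cdot\frac{\gamma}{256}\cdot\gamma\phi-\Big(\frac\gamma{256}\Big)^2|W|\ \ge\ \frac{\gamma^2\phi}{256}.
\]
This potential starts at no more than $256\phi$, so at most $2^{16}/\gamma^2$ useful updates can occur in a row. An extension is \emph{useful} if $t_i\in C_i$ for all $i$ and $s\notin\bigcup_iC_i$. It keeps the vertices in distinct clusters, and it can occur at most three times.

Call $v$ \emph{wrong} if $v\in C_i\setminus M_i$ or $v\in H_i\setminus C_i$ for some $i$. If $W$ is not biased and $v$ is wrong, then $N_v$ is biased. Otherwise, by (\ref{eq:id}), $c_i(v)$ would be within $3\gamma\phi$ of $|N_v\sd C_i|$ for every $i$. The latter is at most $\phi$ when $v\in C_i$, and at least $d_v-\phi>5\phi/4$ when $v\in H\setminus C_i$. As $6\gamma<1/4$, the vertex $v$ would not be wrong.

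It follows that the next step is useful with probability $\Omega(\gamma)$ in each of the following situations. In the last three we assume that the first does not hold, so $W$ is not biased.
\begin{itemize}
\item One of the sets in move 1 is biased.
\item At least $\gamma\phi$ vertices are wrong. Move 2 then picks one with probability at least $\gamma/256$.
\item Move 3 applies. Its vertex is wrong, because the $C_i$ are disjoint, $X\subseteq C_1$, and $r_i\in C_i$.
\item Move 4 applies. If some $t_i\notin C_i$, then $t_i$ is wrong. If $s\in C_i$ for some $i$, then $s$ is wrong. Otherwise the extension is useful.
\end{itemize}
Hence, with probability $\gamma^{O(1/\gamma^2)}$, the trial makes only useful steps until none of these situations holds, and then makes move 5, all within its step limit. We examine the output in this event.

The $H_i$ are disjoint, $r_i\in H_i$, and $X\subseteq H_1$. For (S1) and (S2), the $H_i$ have no defect. Since $K_i\cap H=H_i$ and each other vertex selects at most one index, the same statements hold for the $K_i$. Let $\bar z_i$ be the expected indicator vector of $K_i$. The sets $H_i$ and $W\setminus M_i$ are not biased and fewer than $\gamma\phi$ vertices are wrong, so
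\[
\|\bar z_i-z_i\|_1=\big(|H_i|-z_i(H_i)\big)+z_i(W\setminus M_i)\le2\gamma\phi+2\gamma\phi=4\gamma\phi .
\]
By Hoeffding's inequality, for fixed $i$ and $S$ we have $\big||K_i\cap S|-\bar z_i(S)\big|\le\gamma\phi$ except with probability $2e^{-\gamma^2\phi/128}$. Apply this to all $i$, with $S=W$, $S=Y$, and $S=N_v$ for each $v\in W$. These are $O(\phi)$ events, so by the choice of $\phi_0$ they all hold with probability at least $1/2$. In that case every $v\in K_i\subseteq M_i$ satisfies
\[
|N_v\sd K_i|=d_v+|K_i|-2|K_i\cap N_v|\le c_i(v)+\|\bar z_i-z_i\|_1+3\gamma\phi\le(1+10\gamma)\phi .
\]
By Fact \ref{fact:gamma}(b), each $K_i$ is good. Moreover, $|K_i\cap S|\le|C_i\cap S|+6\gamma\phi$ for $S=W$ and $S=Y$. Since $6\gamma\phi\le\psi-\phi\le\psi/2$, we conclude that
\[
\eta(K_i)\le\eta(C(r_i))\qquad\text{and}\qquad|K_i\cap Y|\le|C(r_i)\cap Y|+\psi/2 .
\]

For (S3), $K_1$ is the promised set. For (S1) and (S2), the output is a frame with connected transversal $(r_1,\dots,r_k)$. If its order is at most $2$, then $r_1=x$ and it is rooted at $x$; in (S2) we then also have $r_2=u$. So it is the promised frame. Running $\gamma^{-O(1/\gamma^2)}\log n$ independent trials proves the lemma.
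\end{proof}

\subsection{Completing the proofs of Theorem \ref{thm:main} and Corollary \ref{cor:comb}}\label{sec:complete}

\begin{proof}[Proof of Theorem \ref{thm:main}]
First consider Algorithm \ref{alg:main} with $\phi\ge\max(1,\OPT)$, and suppose its randomized steps succeed. If a family $\F$ encloses $u$, then $C(u)\cap U\subseteq\Gamma[u]\subseteq\bigcup\F$. After this round $C(u)$ is disjoint from $U$, so it belongs to no later territory. Thus the territories are pairwise disjoint. Each is nonempty, because demands are positive.

Take any collection of members of the cover, split it by rounds, and add the inequalities (\ref{eq:hall}). This shows that the size of its union is at least its total demand. By Hall's theorem, the sets $S_K$ in step 3 exist. After step 4 they still satisfy $S_K\subseteq K$ and $|S_K|\ge\eta(K)$, so Fact \ref{fact:demand} applies to them. Uncovered vertices of $V_0$ are not high, and vertices outside $V_0$ are in their optimal clusters. The cost of the output is therefore at most $2\psi+\lambda-1\le(9/4+\eps)\phi$.

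We turn to the run-time. The number of rounds is at most the number of optimal clusters that meet $H$. Such a cluster has more than $5\phi/4$ vertices, and so each of its vertices has degree more than $\phi/4$. The number of rounds is thus at most $n/\phi$, and also $O(m/\phi^2)$. By Facts \ref{fact:large} and \ref{fact:gamma} and Lemma \ref{lem:main}, steps 1 and 2 take time $O_\eps(m\log n)$ and fail with probability $O(n^{-3})$.

In step 3, the source has an arc of capacity $\eta(K)$ to each $K$, each $K$ has a unit arc to each of its vertices, and each vertex has a unit arc to the sink. There are $O(n/\phi)\cdot O(\phi)=O(n)$ arcs. By \cite{BCK23}, an exact maximum flow in a network with $a$ arcs and polynomially bounded integer capacities can be computed deterministically in time $a^{1+o(1)}$.

Finally, we remove the assumption on $\phi$. We have $\OPT=0$ exactly when the components of the positive graph are cliques, which we check directly. Otherwise, perform a binary search over $\phi\in\{1,\dots,n\}$. Accept a guess if Algorithm \ref{alg:main} stops within the above time bound with a clustering of cost at most $(9/4+\eps)\phi$. With probability $1-O(1/n)$, every tested $\phi\ge\OPT$ is accepted. The search then ends at an accepted $\phi$ such that $\phi=1$ or $\phi-1$ was rejected. In both cases $\phi\le\OPT$.
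\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:comb}]
Replace each source arc of capacity $\eta(K)\le|K|$ by $\eta(K)$ parallel unit arcs. The network still has $O(n)$ arcs. In a unit-capacity network with $a$ arcs, Dinic's algorithm finds a maximum flow in time $O(a^{3/2})$ \cite{ET75}. We compute $O(\log n)$ such flows.
\end{proof}

\section{Conclusion}

We obtained a $(9/4+\eps)$-approximation for Min Max correlation clustering in almost linear time, by choosing overlapping clusters whose demands can be met whichever optimal solution is the reference. The constant $9/4$ comes from Section \ref{sec:safe}, where frames of order four need no repair and frames of order three need at most two. The counting argument in Lemma \ref{lem:tree} bounds the order of a frame whenever high vertices have degree above $(2+\delta)\cdot\OPT$ for a fixed $\delta>0$. It is therefore natural to ask whether a fast $(2+\eps)$-approximation exists. A second question is whether the dependence of the run-time on $1/\eps$ can be made polynomial.

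\begin{thebibliography}{99}

\bibitem{AKS19} S. Ahmadi, S. Khuller, and B. Saha. Min-max correlation clustering via multicut. In \emph{IPCO}, 2019.

\bibitem{BHI02} M. B\u{a}doiu, S. Har-Peled, and P. Indyk. Approximate clustering via core-sets. In \emph{STOC}, 2002.

\bibitem{BBC04} N. Bansal, A. Blum, and S. Chawla. Correlation clustering. \emph{Machine Learning}, 56, 2004.

\bibitem{BFK14} N. Bansal, U. Feige, R. Krauthgamer, K. Makarychev, V. Nagarajan, J. Naor, and R. Schwartz. Min-max graph partitioning and small set expansion. \emph{SIAM Journal on Computing}, 43(2), 2014.

\bibitem{BCK23} J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. In \emph{FOCS}, 2023. arXiv:2309.16629.

\bibitem{CRS25} N. Cao, S. Roche, and H.-H. Su. Min-max correlation clustering via neighborhood similarity. arXiv:2502.12519, 2025.

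\bibitem{CGS17} M. Charikar, N. Gupta, and R. Schwartz. Local guarantees in graph cuts and clustering. In \emph{IPCO}, 2017.

\bibitem{DMN23} S. Davies, B. Moseley, and H. Newman. Fast combinatorial algorithms for min max correlation clustering. In \emph{ICML}, 2023. arXiv:2301.13079.

\bibitem{ET75} S. Even and R. E. Tarjan. Network flow and testing graph connectivity. \emph{SIAM Journal on Computing}, 4(4), 1975.

\bibitem{HIA24} H. Heidrich, J. Irmai, and B. Andres. A 4-approximation algorithm for min max correlation clustering. In \emph{AISTATS}, 2024. arXiv:2310.09196.

\bibitem{KMZ19} S. Kalhan, K. Makarychev, and T. Zhou. Correlation clustering with local objectives. In \emph{NeurIPS}, 2019.

\bibitem{Nov62} A. B. J. Novikoff. On convergence proofs on perceptrons. In \emph{Symposium on the Mathematical Theory of Automata}, 1962.

\bibitem{PM16} G. J. Puleo and O. Milenkovic. Correlation clustering and biclustering with locally bounded errors. In \emph{ICML}, 2016. arXiv:1506.08189.

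\bibitem{RSDON26} R. Rao K. N., J. Schl\"oter, S. Davies, A. Ouchene, and Y. Nazari. Correlation clustering with random partial information. arXiv:2608.16315, 2026.

\end{thebibliography}

\appendix

\section{Preprocessing and Its Run-time}\label{app:pre}

\begin{proof}[Proof of Fact \ref{fact:large}]
Maintain the set $V'$ of vertices not yet removed, which is a union of optimal clusters. Take $p\in V'$ of largest degree, and stop if $d_p\le4\phi$. Let $C$ be the optimal cluster of $p$. For $v\in C$,
\[
|N_v\cap N_p\cap V'|\ge|N_p\cap C|-|C\setminus N_v|\ge d_p-2\phi>2\phi .
\]
For $v\notin C$, we have $|N_v\cap N_p|\le|N_v\cap C|+|N_p\setminus C|\le2\phi$. So we can identify and remove $C$ by scanning the lists of the vertices in $N_p\cap V'$, which takes time $O(d_p^2)$. The cluster has at least $d_p-\phi\ge3d_p/4$ vertices, each of degree at least $|C|-\phi\ge d_p/2$. The time spent is therefore $O(\sum_{v\in C}d_v)$, which sums to $O(m)$.
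\end{proof}

\begin{proof}[Proof of Fact \ref{fact:gamma}]
Write $I_{uv}=|N_u\cap N_v\cap V_0|\le4\phi$. Under the hypothesis of (b), identity (\ref{eq:id}) gives
\[
I_{uv}\ge|N_u\cap K|+|N_v\cap K|-|K|\ge(d_u+d_v)/2-\psi' .
\]
If $\phi<\phi_0$, compute all nonzero $I_{uv}$ exactly, in time $O(\phi^2)$ per high vertex. Join $u$ and $v$ when $I_{uv}\ge(d_u+d_v)/2-\phi$.

Otherwise, put each vertex of $V_0$ in a sample $R$ independently with probability $q=\min\{1,c\log n/(\gamma^2\phi)\}$, for a large constant $c$. By Chernoff bounds, with probability at least $1-n^{-3}$ the estimate $|N_u\cap N_v\cap R|/q$ is within $\gamma\phi$ of $I_{uv}$ for all $u,v\in H$, including $u=v$. Join $u$ and $v$ when the estimate is at least $(d_u+d_v)/2-(1+11\gamma)\phi$. This gives (b), and it gives (a) because $\psi\ge(1+12\gamma)\phi$.

The threshold is positive, so only nonzero estimates matter. For each $u\in H$, we obtain them by scanning the lists of the at most $5q\phi$ vertices of $N_u\cap R$. This takes time $O(q\phi^2)=O(d_u\log n/\gamma^2)$, and summing over $u$ gives the stated bound.
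\end{proof}

\end{document}
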